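# Optimal Time Exponents for Tolerant Testing and Proper Agnostic Learning of Halfspaces in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the time needed to find a nearly best halfspace, and to estimate its error, depends on the accuracy $\varepsilon$ in a fixed dimension $d$. The inputs are Gaussian and the labels are arbitrary. The fastest known algorithm takes time $\tilde O(\varepsilon^{-d})$, and Ferreira Pinto, Palit and Raskhodnikova asked whether an exponent $\Omega(d)$ is necessary. We prove that it is not. With membership queries, both tasks can be solved in time $\varepsilon^{-2}\operatorname{polylog}(1/\varepsilon)$ in every fixed dimension, which matches the query lower bound up to the polylogarithmic factor. The same holds for the uniform distribution on a cube and for known isotropic log-concave distributions.

We also treat algorithms that receive only random examples. We give one with running time $\varepsilon^{-O(d/\log d)}$, below the known statistical query lower bound. If approximating the shortest vector of a worst-case lattice takes exponential quantum time, then this exponent is optimal up to a constant factor, even for improper learners.

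## 1 Introduction

Fitting a halfspace to arbitrarily labeled data is a basic problem of learning theory. In *proper agnostic learning*, the goal is a halfspace whose error is within $\varepsilon$ of the best possible. In *distance approximation*, which is essentially equivalent to tolerant testing, the goal is to estimate that best error to within $\varepsilon$. In $\mathbb R^d$, both tasks need only $O(d/\varepsilon^2)$ examples. For fixed $d\ge2$, the fastest known algorithm takes time $\tilde O(\varepsilon^{-d})$ [MP21].

Ferreira Pinto, Palit and Raskhodnikova [FPR26] studied this gap for algorithms that may query the label of any point. For worst-case input distributions, they showed that the $k$-SUM conjecture forces an exponent of at least about $d/2$. For the Gaussian distribution, they proved an $\varepsilon^{-\Omega(d)}$ lower bound for statistical query (SQ) algorithms. They asked whether general algorithms also need $\varepsilon^{-\Omega(d)}$ time under the Gaussian distribution. They also asked whether the gap between queries and time is inherent under uniform distributions, for any $d\ge3$ [FPR26, Section 1.4].

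We answer the Gaussian question both with and without queries, and we do the same for the uniform distribution on a cube.

**Near-quadratic time with queries.** For every fixed $d$, we solve both tasks under these distributions in time
$$\varepsilon^{-2}\,(\log(1/\varepsilon))^{O_d(1)}$$
(Theorem 3.1 and Corollary 3.2). Since $\Omega(\varepsilon^{-2})$ queries are necessary, there is no polynomial gap between queries and time in any fixed dimension. This was previously known only for $d\le 2$ [BMR22, MP21]. Our queries are nonadaptive.

**The optimal exponent for random examples.** Without queries, we solve both tasks in time $\varepsilon^{-O(d/\log d)}$ (Theorem 3.3). So the SQ bound fails for general algorithms even when they only see random examples. The saving cannot be improved: under exponential quantum hardness of GapSVP, time $\varepsilon^{-\Omega(d/\log d)}$ is necessary (Theorem 3.4).

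**Comparison with results in high dimension.** Most work on agnostic learning of halfspaces lets $d$ grow and treats $\varepsilon$ as fixed. Under the Gaussian distribution, polynomial regression takes time $d^{\operatorname{poly}(1/\varepsilon)}$ [KKMS08]. Proper learners are known from examples [TV26] and from queries [DKKTZ24], and their running times contain a term $2^{\operatorname{poly}(1/\varepsilon)}$. None of these bounds is $\varepsilon^{-o(d)}$ when $d$ is fixed. The lattice-based lower bounds of [DKR23, Tie23] require the dimension to grow with the security parameter. On the Boolean cube, Esfandiari and Hajiaghayi [EH26] recently used block elimination to obtain an improper learner running in time $2^{O(d/\log\log d)}$. Our algorithm for random examples uses the same kind of elimination step, but it recovers explicit frequencies and returns a halfspace.

**Organization.** The models and the lattice assumption are in Section 2, and the theorems are in Section 3. Section 4 explains the arguments, and Section 5 lists what remains open. Full proofs appear in Appendices A and B.

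## 2 Preliminaries

**Notation.** We write $e(u)=\exp(2\pi iu)$, and $\mathbf e_i$ for the $i$-th unit vector. Coordinatewise rounding to the nearest integer is $\lfloor\cdot\rceil$. Logarithms have base two. The dimension $d\ge2$ is fixed and $\varepsilon\in(0,1/2)$. Constants in $O_d(\cdot)$ may depend on $d$, while those in $O(\cdot)$ are absolute in our statements and proofs. The notation $\tilde O_d(\cdot)$ also hides a factor $(\log(2B/\varepsilon))^{O_d(1)}$, where $B$ is the density bound defined below.

### 2.1 Lattices and our assumption

For a lattice $\Lambda\subset\mathbb R^n$, let $\lambda_1(\Lambda)$ be the length of its shortest nonzero vector and let $\Lambda^*$ be its dual. In $\mathrm{GapSVP}_\gamma$, the input is a basis of $\Lambda$ and a number $D>0$, with $\operatorname{poly}(n)$ bits in total. The task is to distinguish $\lambda_1(\Lambda)\le D$ from $\lambda_1(\Lambda)>\gamma D$.

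**Assumption 2.1.** There is $c_0>0$ such that no bounded-error quantum algorithm solves $\mathrm{GapSVP}_{n^2}$ in time $2^{c_0n}\operatorname{poly}(n)$.

**Relation to assumptions in earlier work.** Exponential quantum hardness of lattice problems with polynomial approximation factors underlies the learning lower bounds of [Tie23, Tie24]. It is usually stated by excluding $2^{o(n)}$ time. We use the slightly stronger form with a fixed constant in the exponent, as in the Exponential Time Hypothesis. Only our lower bound for random examples uses the assumption.

### 2.2 Learning and distance approximation

Let $(x,y)$ be distributed on $\mathbb R^d\times\{\pm1\}$, with marginal $\mu$ and conditional mean $f(x)=\mathbb E[y\mid x]$. A halfspace is a function $\operatorname{sign}(\langle w,x\rangle-t)$, and constants count as halfspaces. Put
$$\operatorname{err}(h)=\Pr[h(x)\ne y],\qquad \mathrm{opt}=\inf_{h\text{ a halfspace}}\operatorname{err}(h).$$
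A *distance approximator* outputs a number within $\varepsilon$ of $\mathrm{opt}$. An *agnostic learner* outputs $h$ with $\operatorname{err}(h)\le\mathrm{opt}+\varepsilon$, and it is *proper* if $h$ is a halfspace. Each must succeed with probability at least $2/3$ for every $f$. The time bound of an improper learner also bounds the time to evaluate $h$.

With *random examples*, the algorithm receives independent copies of $(x,y)$. With *queries*, it chooses $x$ and receives an independent sign of mean $f(x)$. For Boolean $f$, these are the membership queries of [FPR26].

We call $\mu$ *$B$-regular* if it is supported on $[-\frac1{8d},\frac1{8d}]^d$ and has a density $\mu(x)\le B$. We call it *known* if the algorithm can evaluate this density.

Our upper bounds count arithmetic operations, evaluations of elementary functions, and oracle calls. Polylogarithmic precision suffices for the numerical steps. Our lower bound concerns classical randomized algorithms in the usual bit model.

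## 3 Results

### 3.1 Algorithms with queries

**Theorem 3.1.** For every fixed $d$ and every known $B$-regular marginal, proper agnostic learning and distance approximation for halfspaces can be done with nonadaptive queries in time $\tilde O_d(B/\varepsilon^2)$.

Truncating and rescaling the standard distributions gives the following.

**Corollary 3.2.** Fix $d$. With queries, both tasks can be solved

1. in time $\varepsilon^{-2}(\log(1/\varepsilon))^{O_d(1)}$ under $\mathcal N(0,I_d)$, the uniform distribution on a cube or ball, and every known isotropic log-concave distribution;
2. in time $\varepsilon^{-3}(\log(1/\varepsilon))^{O_d(1)}$ under the uniform distribution on the sphere in $\mathbb R^d$, for $d\ge3$.

Under each of these distributions, distance approximation requires $\Omega(\varepsilon^{-2})$ queries.

**Comparison with the best known upper bound.** The previous exponent was $d$ [MP21, FPR26]. Part 1 lowers it to the optimal value $2$ for every $d\ge3$, and part 2 lowers it for every $d\ge4$.

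### 3.2 Algorithms with random examples

Here the marginal need not be known.

**Theorem 3.3.** There is an absolute constant $C_0$ such that, for every fixed $d$ and every unknown $B$-regular marginal, proper agnostic learning and distance approximation can be done from random examples in time $O_d\big((B/\varepsilon)^{C_0d/\log d}\big)$.

### 3.3 A matching lower bound

**Theorem 3.4.** Under Assumption 2.1, there is $c>0$ such that the following holds for every sufficiently large fixed $d$. Under $\mathcal N(0,I_d)$, no distance approximator and no agnostic learner, proper or improper, runs from random examples in time $O_d(\varepsilon^{-cd/\log d})$. The same is true under the uniform distribution on $[0,1]^d$.

**Corollary 3.5.** Under Assumption 2.1 and either marginal of Theorem 3.4, the optimal exponent of $1/\varepsilon$ from random examples is $\Theta(d/\log d)$. This holds for distance approximation, proper learning and improper learning.

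**Comparison with the SQ lower bound.** SQ algorithms need exponent $\Omega(d)$ under the Gaussian distribution [FPR26]. The three forms of access therefore give three different exponents: $\Omega(d)$ for statistical queries, $\Theta(d/\log d)$ for random examples, and $2$ for membership queries.

## 4 Proof overview

Steps 1–3 give the query algorithm, Step 4 removes the queries, and Steps 5–6 give the lower bound.

**1. Large Fourier coefficients determine all halfspace errors.** Let $F(\xi)=\mathbb E[y\,e(-\langle\xi,x\rangle)]$. The correlation of the labels with a halfspace is a weighted sum of values of $F$ along the line spanned by its normal. The $m$-th weight has size $O(1/m)$, so the total weight up to a polynomial cutoff is logarithmic. It is therefore enough to know $F$ at integer points to within $\varepsilon/\operatorname{polylog}(B/\varepsilon)$. By Parseval's identity, only $\tilde O_d(B/\varepsilon^2)$ coefficients are that large. With queries, the hashing method for sparse Fourier transforms [GMS05, HIKP12] finds them in nearly that much time.

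**2. Few directions matter at each scale.** The main difficulty is that about $\varepsilon^{-d}$ halfspaces remain to be compared. Consider the frequencies of size about $2^j$. Their contribution varies at scale $2^{-j}$ in both the direction and the threshold. For it to reach $\varepsilon$ in some direction, a thin tube around that direction must hold Fourier energy about $\varepsilon^22^j$. The tubes barely overlap, so only about $B/(\varepsilon^22^j)$ directions qualify. Each has about $2^j$ distinguishable thresholds. Thus each scale matters on only about $B/\varepsilon^2$ cells, whatever the dimension. This grouping of frequencies by scale and direction is the one used in ridgelet analysis [CD99].

**3. A small tree replaces the grid search.** On each of these cells we approximate the contribution by a polynomial of logarithmic degree. We add the polynomials down a tree of dyadic cubes, as in the fast multipole method [GR87]. The correlation becomes a piecewise polynomial with $\tilde O_d(B/\varepsilon^2)$ pieces, and each piece can be maximized in polylogarithmic time.

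**4. Elimination finds the coefficients from examples.** Following Blum, Kalai and Wasserman [BKW03], we subtract examples that agree on a block of rounded coordinates. The method was extended to arbitrary labels in [FGKP09] and to arbitrary marginals in [KMV08]. We store one representative per block value, as in [EH26]. With $q$ blocks, the tables have size $\varepsilon^{-O(d/q)}$ and the signal falls to $\varepsilon^{O(2^q)}$. Each step preserves the density bound, which keeps a search over frequency prefixes [KM93] small. Taking $q\approx\frac12\log d$ gives Theorem 3.3.

**5. A learner recovers a very weak frequency.** Suppose that labels on $\mathbb Z_P^d$ follow a hidden frequency with amplitude only $1/P$. After an embedding into Gaussian space, some halfspace has advantage $P^{-3}$. A learner with exponent $\beta$ then recovers the frequency in time $P^{O(\beta)}$.

**6. Weak frequencies suffice to decode a lattice.** We adapt Regev's iterative quantum reduction [Reg09]. We let the signal be as small as $2^{-O(n/d)}$, so that a round loses only a factor $O(\sqrt d)$ in the decoding radius. A random sublattice of index $P^d=O(\sqrt d)^n$ more than repays this loss. Hence $\log P=O(n\log d/d)$, and a learner whose exponent is a small multiple of $d/\log d$ contradicts Assumption 2.1.

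Random sublattices were used for sparsification in [Kho05], and lattice reductions to general finite groups appear in [GINX16]. A related lattice-based bound for average-case $k$-SUM is in [BSV21]. Running a learner at a scale exponential in the lattice dimension, in order to bound its exponent, is also a technique of [Tie24, Var26].

## 5 Discussion

Under the Gaussian distribution and on the cube, queries remove the dimension from the exponent of $1/\varepsilon$. Random examples reduce the exponent by a factor of order $\log d$ and, under Assumption 2.1, by no more.

Some questions remain. On the sphere, our exponent is $3$ and the lower bound is $2$. We have not optimized the polylogarithmic factors, whose degree grows with $d$. Theorem 3.4 uses a quantum reduction, and we do not know a classical one. Our results also leave open the distribution-free case $d=3$ raised in [FPR26].

**AI use statement.** This paper was written by an AI system. The proofs have not been independently verified.

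## A Proofs

Section A.1 defines a sparse summary of the Fourier transform, and Section A.2 finds a nearly best halfspace from it. Sections A.3 and A.4 compute the summary in the two access models. Sections A.5 and A.6 prove the lower bound.

In Sections A.1–A.4, the marginal is $B$-regular and we use these parameters.

| Symbol | Meaning |
|---|---|
| $A$ | A sufficiently large constant depending on $d$ |
| $\ell=\lceil A\log(2B/\varepsilon)\rceil$ | Kernel width and polynomial degree |
| $\eta=\varepsilon/\ell^{d+1}$ | Accuracy of Fourier coefficients |
| $M=2^J$ | Frequency cutoff, the least power of two with $M\ge B/\eta^2$ |
| $N$ | Grid size, a prime in $[M^2,2M^2]$ |

Constants hidden in error estimates do not depend on $A$. For large $A$, we have $2\ell^2\le M\le2^\ell$, and every term written as $e^{-\Omega_d(\ell)}$ is at most $\eta$. Note that $M=\tilde O_d(B/\varepsilon^2)$.

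### A.1 Fourier sketches

Let $F(\xi)=\mathbb E[y\,e(-\langle\xi,x\rangle)]$ for $\xi\in\mathbb R^d$. A *sketch* is an explicitly listed function $\tilde F:\mathbb Z^d\to\mathbb C$, supported on $O(M)$ points of the box $\|\xi\|_\infty\le2M$, such that
$$|\tilde F(\xi)-F(\xi)|\le\eta\ \text{ at every integer point of the box},\qquad \sum_\xi|\tilde F(\xi)|^2\le4B .$$

We compute sketches on a finite group. Put $z=\lfloor Nx\rceil \bmod N\in\mathbb Z_N^d$ and
$$G(u)=N^d\,\mathbb E\big[y\,\mathbb 1[z=u]\big],\qquad \hat G(\xi)=\mathbb E\big[y\,e(-\langle\xi,z\rangle/N)\big].$$
Every value of $z$ has probability at most $B/N^d$. Thus $|G|\le B$, and the average of $|G|$ is at most $1$. Parseval's identity gives
$$\sum_{\xi\in\mathbb Z_N^d}|\hat G(\xi)|^2\le B. \tag{1}$$
Call $\xi$ *heavy* if $|\hat G(\xi)|\ge\eta/2$. There are at most $4M$ heavy frequencies.

**Lemma A.1.** Given a list containing all heavy frequencies, with an estimate of $\hat G$ to within $\eta/8$ at each listed frequency, one can form a sketch in linear time.

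*Proof.* The integer points of the box are distinct modulo $N$. On the box, $|\hat G-F|\le2\pi dM/N\le\eta/4$. Keep the estimates that lie in the box and have modulus at least $\eta/4$, and set $\tilde F=0$ elsewhere.

A kept frequency has $|\hat G|\ge\eta/8$ and $|\tilde F|\le2|\hat G|$. So (1) bounds both the support and the sum of squares. The error at a kept frequency is at most $3\eta/8$. Any other frequency in the box has $|\hat G|<\eta/2$, and hence $|F|\le3\eta/4$. ∎

### A.2 From a sketch to a halfspace

**Lemma A.2.** Given a sketch, one can compute in time $\tilde O_d(M)$ a halfspace of error at most $\mathrm{opt}+\varepsilon$ and a number within $\varepsilon$ of $\mathrm{opt}$.

*Proof.*

**Parametrizing halfspaces.** We treat the halfspaces whose normal has its largest coordinate, in absolute value, in position $d$. The algorithm repeats the computation for the other $d-1$ positions and keeps the best result.

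For $v\in[-1,1]^{d-1}$, let $s_v(x)=\langle(v,1),x\rangle$. This lies in $[-\frac18,\frac18]$ on the support of $\mu$. Let $\operatorname{sq}(u)=\operatorname{sign}(\sin2\pi u)$, and define
$$\Psi(v,t)=\mathbb E\big[y\operatorname{sq}(t-s_v(x))\big],\qquad t\in[0,1].$$
The function $\operatorname{sq}$ changes sign at most once on an interval of length $1/4$. Hence $\operatorname{sq}(t-s_v(x))$ agrees almost surely with an explicit halfspace, whose error is $(1-\Psi(v,t))/2$.

Conversely, each halfspace under consideration agrees almost surely with $\pm\operatorname{sign}(t_0-s_v(x))$ for some $v$ and some $|t_0|\le1/8$. It is obtained by taking $t=t_0$ or $t=t_0+1/2$ modulo $1$. So it suffices to find the maximum of $\Psi$, and a point attaining it, to within $\varepsilon$.

**Expanding along a line.** The Fourier coefficients of $\operatorname{sq}$ are $b_m=2/(\pi im)$ for odd $m$, and $b_m=0$ for even $m$. Push the signed measure $f\mu$ forward under $s_v$. The result has total mass at most $1$ in absolute value and a density bounded by $B$. Its $m$-th Fourier coefficient is $F(mv,m)$, so $\sum_m|F(mv,m)|^2\le B$. By Parseval's identity, and Cauchy–Schwarz on the terms with $|m|\ge M$,
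$$\Psi(v,t)=\sum_{|m|<M}b_m\,e(mt)\,F(mv,m)+O(\eta). \tag{2}$$

**Interpolating from integer frequencies.** We use the regularized sinc kernel of [Qia03]:
$$\kappa_1(u)=\frac{\sin\pi u}{\pi u}\exp(-u^2/\ell),\qquad \kappa(u)=\prod_{i<d}\kappa_1(u_i).$$
For real $u$ we have
$$|\kappa(u)|\le1,\qquad\sum_{k\in\mathbb Z^{d-1}:\ \|u-k\|_\infty>\ell-2}|\kappa(u-k)|\le e^{-\Omega_d(\ell)}. \tag{3}$$
The function $\kappa_1$ is the Fourier transform of $\omega$, the convolution of $\mathbb 1_{[-1/2,1/2]}$ with a centered Gaussian density of variance $1/(2\pi^2\ell)$. For real $u$ and $x$, Poisson summation gives
$$\sum_{k\in\mathbb Z}\kappa_1(u-k)\,e(-kx)=\sum_{k\in\mathbb Z}\omega(x+k)\,e(-u(x+k)).$$
The numbers $\omega(x+k)$ are nonnegative and sum to $1$. For $|x|\le1/8$ we have $\omega(x)\ge1-e^{-\Omega(\ell)}$, so the right side is within $e^{-\Omega(\ell)}$ of $e(-ux)$. Multiplying over the first $d-1$ coordinates and taking expectations,
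$$\Big|F(mv,m)-\sum_{k\in\mathbb Z^{d-1}}\kappa(mv-k)F(k,m)\Big|\le e^{-\Omega_d(\ell)}. \tag{4}$$

For $0\le j<J$, define
$$\Psi_j(v,t)=\sum_{2^j\le|m|<2^{j+1}}b_m\,e(mt)\sum_k\kappa(mv-k)\,\tilde F(k,m).$$
For each $m$, the $O_d(\ell^{d-1})$ points $(k,m)$ with $\|mv-k\|_\infty\le\ell$ lie in the box of the sketch. The remaining points are controlled by (3), since $|F|,|\tilde F|\le2$. Also $\sum_{|m|<M}|b_m|=O(\ell)$. Therefore (2) and (4) give, uniformly in $(v,t)$,
$$\Big|\Psi-\sum_{j<J}\Psi_j\Big|=O_d(\eta\ell^d). \tag{5}$$

**Counting the active directions.** Fix $j$. Partition $[-1,1]^{d-1}$ into dyadic cubes $Q$ of side $2^{-j}$, and let $v_Q$ be the lowest corner of $Q$. An integer point $(k,m)$ with $2^j\le|m|<2^{j+1}$ *touches* $Q$ if $\|mv_Q-k\|_\infty\le\ell$. Each such point touches $O_d(\ell^{d-1})$ cubes, because $v_Q$ must lie within $\ell2^{-j}$ of $k/m$. Each cube is touched by $O_d(2^j\ell^{d-1})$ points.

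For $v\in Q$ we have $\|mv-mv_Q\|_\infty\le2$. By (3), the points that do not touch $Q$ contribute at most $\eta$ to $\Psi_j$ on $Q\times[0,1]$.

Call $Q$ *active* if
$$\sum_{(k,m)\text{ touching }Q}|\tilde F(k,m)|>\eta2^j .$$
One pass over the sketch finds the active cubes in time $\tilde O_d(M)$. If $Q$ is not active, then $|\Psi_j|\le2\eta$ on $Q\times[0,1]$, since $|b_m|\le2^{-j}$.

If $Q$ is active, Cauchy–Schwarz gives
$$\sum_{(k,m)\text{ touching }Q}|\tilde F(k,m)|^2=\Omega_d\big(\eta^22^j/\ell^{d-1}\big).$$
Summed over all cubes, the left side is $O_d(B\ell^{d-1})$. Hence
$$\#\{\text{active cubes at level }j\}=O_d\big(M\ell^{2d-2}\,2^{-j}\big). \tag{6}$$

**Local polynomials.** A *cell* of level $j$ is a set $Q\times[t_0,t_0+2^{-j}]$, where $Q$ is active and $t_0\in2^{-j}\mathbb Z\cap[0,1)$. Every cell is a dyadic cube in $\mathbb R^d$. By (6), there are $\tilde O_d(M)$ cells over all levels.

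On a cell, write $v=v_Q+2^{-j}u$ and $t=t_0+2^{-j}\tau$ with $(u,\tau)\in[0,1]^d$. A touching point contributes
$$b_m\tilde F(k,m)\,e(mt_0)\cdot\Big[e(m2^{-j}\tau)\,\kappa(mv_Q-k+m2^{-j}u)\Big].$$
The bracket does not depend on $t_0$, and it is entire in $(u,\tau)$. It is $O_d(1)$ on the complex polydisc of radius $2$, because $|m2^{-j}|\le2$ and
$$|\kappa_1(\zeta)|\le\exp\big(\pi|\operatorname{Im}\zeta|+|\operatorname{Im}\zeta|^2/\ell\big).$$
By Cauchy's estimate, its Taylor coefficient of multidegree $\alpha$ is $O_d(2^{-|\alpha|})$. Truncating to degree $\ell$ in each variable changes it by $O_d(2^{-\ell})$ on $[0,1]^d$.

Sum the truncations over the touching points and take the real part. Since $\sum|b_m\tilde F(k,m)|=O_d(\ell^{d-1})$ over those points, the resulting polynomial is within $2\eta$ of $\operatorname{Re}\Psi_j$ on the cell. The absolute values of its coefficients sum to $O_d(\ell^{d-1})$.

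For fixed $Q$, each of the $(\ell+1)^d$ coefficients has the form $\operatorname{Re}\sum_m\gamma_me(mt_0)$. The numbers $\gamma_m$ are computed in time $\tilde O_d(2^j)$. One FFT of length $2^j$ then evaluates the sum at all $t_0$. By (6), all cell polynomials are computed in total time $\tilde O_d(M)$.

**Combining the levels.** Start with the unit cubes of $[-1,1]^{d-1}\times[0,1]$. Split a dyadic cube into its $2^d$ children whenever it properly contains a cell. Each cell causes at most $J$ splits, so the resulting forest has $\tilde O_d(M)$ nodes. Every leaf is either contained in a given cell or has interior disjoint from it.

Assign to each leaf the sum of the polynomials of the cells containing it. For each level $j$, either one level-$j$ cell contains the leaf, or the leaf is covered by sets $Q\times[0,1]$ with $Q$ inactive. In both cases the error at level $j$ is at most $2\eta$. By (5), the leaf polynomial approximates $\Psi$ on the leaf to within
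$$O_d(\eta\ell^d)+2\eta J=O_d(\varepsilon/\ell)\le\varepsilon/4 .$$

We compute these sums from the roots downward, in local coordinates. Passing to a child replaces each variable $u_i$ by $u_i/2$ or $(u_i+1)/2$. This costs $\tilde O_d(1)$, and it increases neither the degree nor the sum of the absolute values of the coefficients.

**Maximizing.** For a fixed number of variables, feasibility of a system of real polynomial inequalities can be decided in time polynomial in their number, degree and bit length [Ren92]. Round each leaf polynomial to $O_d(\ell)$ bits. Its Lipschitz constant on $[0,1]^d$ is $\ell^{O_d(1)}$. Bisection on the value, and then on the coordinates, finds a point within $\varepsilon/4$ of its maximum in time $\tilde O_d(1)$.

Take the best point over all leaves. Its value under $\Psi$ is at least $\max\Psi-3\varepsilon/4$, and its computed value is within $\varepsilon/2$ of $\max\Psi$. ∎

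### A.3 A sketch from queries

The next lemma uses the standard hashing method [GMS05, HIKP12]. We include a proof because we need a pointwise guarantee from a noisy oracle.

**Lemma A.3.** If $\mu$ is known, a sketch can be computed with probability at least $0.9$ from nonadaptive queries in time $\tilde O_d(M)$.

*Proof.* Given $u\in\mathbb Z_N^d$, choose $x$ uniformly from the grid cell in $[-\frac12,\frac12]^d$ that rounds to $u$. Return $\mu(x)$ times a queried label of $x$, or $0$ if $\mu(x)=0$. This is an unbiased estimate $\tilde G(u)$ of $G(u)$. Its second moment, averaged over $u$, is $\int\mu^2\le B$.

**Hashing along a random line.** Let $K$ be a power of two in $[M\ell^2,2M\ell^2]$, so that $K\le N$. Draw $a,h\in\mathbb Z_N^d$ independently and uniformly. With $K$ fresh estimates and one FFT, compute
$$U_a(b)=\frac1K\sum_{r=0}^{K-1}\tilde G(a+rh)\,e(-rb/K),\qquad b\in\mathbb Z_K .$$
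Let $\mathcal D(\theta)=K^{-1}\sum_{r<K}e(r\theta)$. Given $a$ and $h$, the mean of $U_a(b)$ is
$$\sum_{\xi}\hat G(\xi)\,e(\langle\xi,a\rangle/N)\,\mathcal D\big(\langle\xi,h\rangle/N-b/K\big). \tag{7}$$

Fix $\xi$, and choose $b$ so that $b/K$ is nearest to $\langle\xi,h\rangle/N$ modulo $1$. The factor $\mathcal D$ in the term of $\xi$ then has modulus at least $2/\pi$.

For $\xi'\ne\xi$, the value $\langle\xi'-\xi,h\rangle$ is uniform in $\mathbb Z_N$. Let $\theta$ be the distance of $\langle\xi'-\xi,h\rangle/N$ from $\mathbb Z$. The factor $\mathcal D$ in the term of $\xi'$ has modulus at most $\min\{1,1/(K\theta)\}$, so its expected square is $O(1/K)$.

The terms of (7) are orthogonal as functions of $a$. The oracle noise adds variance at most $B/K$ on average. By (1), $U_a(b)$ differs from the term of $\xi$ by $O(B/K)=O(\eta^2/\ell^2)$ in mean square.

**Locating heavy frequencies.** Repeat the computation with the same $h$ and with $a+2^p\mathbf e_i$ in place of $a$, for all $i\le d$ and $0\le p\le\lceil\log N\rceil$. There are $O_d(\ell)$ shifts, and each shifted point is uniform. By Markov's inequality and a union bound, all the errors for a fixed $\xi$ are at most $\eta/100$ with probability $1-O_d(1/\ell)\ge0.9$.

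If $\xi$ is heavy, its term has modulus at least $\eta/\pi$. The argument of $U_{a+2^p\mathbf e_i}(b)/U_a(b)$ then gives $2^p\xi_i/N$ modulo $1$ to within $1/50$. Processing $p$ in increasing order halves the uncertainty in $\xi_i/N$ at each step and determines $\xi_i$.

Decoding all $K$ bins in this way lists any fixed heavy frequency with probability at least $0.9$. After $O(\ell)$ repetitions, all heavy frequencies are listed with probability at least $0.99$.

**Estimating coefficients.** Draw fresh $a,h$. For each listed $\xi$, divide the appropriate $U_a(b)$ by the known factor multiplying $\hat G(\xi)$ in (7). The result is within $\eta/50$ of $\hat G(\xi)$ with probability at least $0.9$. Take medians of real and imaginary parts over $O(\ell)$ repetitions. With probability at least $0.99$, all estimates are then within $\eta/8$, and Lemma A.1 applies. No query depends on an earlier answer. ∎

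Lemmas A.2 and A.3 prove Theorem 3.1.

### A.4 A sketch from random examples

For a distribution $H$ of pairs $(z,y)\in\mathbb Z_N^j\times\{\pm1\}$, write $\hat H(\xi)=\mathbb E_H[y\,e(-\langle\xi,z\rangle/N)]$. Call $H$ *flat* if each value of $z$ has probability at most $B/N^j$. As in (1), a flat $H$ satisfies $\sum_\xi|\hat H(\xi)|^2\le B$.

An *elimination step* removes the last $p$ coordinates. Write $z=(z',b)$ with $b\in\mathbb Z_N^p$. Draw $T$ examples from $H$. For each $b$, store the pair $(z'_b,y_b)$ from the first example with that block. If there is none, store $z'_b=0$ and a fair sign $y_b$. With this table fixed, let $H'$ be the distribution of $(z'-z'_b,\ yy_b)$ for a fresh example from $H$.

**Lemma A.4.** If $H$ is flat, then so is $H'$, for every table. For every $\xi=(\xi',\xi'')$,
$$\mathbb E_{\text{table}}|\hat H'(\xi')|\ge|\hat H(\xi)|^2-N^p/T .$$

*Proof.* Each value of $z'-z'_b$ has exactly one preimage for each $b$. Its probability is therefore at most $N^p\cdot B/N^j$.

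Let $\pi_b$ be the probability of block $b$, and let $m_b=\mathbb E[y\,e(-\langle\xi',z'\rangle/N)\mid b]$. Then $|\hat H(\xi)|\le\sum_b\pi_b|m_b|$, and
$$\hat H'(\xi')=\sum_b\pi_b\,m_b\;y_b\,e(\langle\xi',z'_b\rangle/N).$$
If $b$ was seen, the factor $y_be(\langle\xi',z'_b\rangle/N)$ has conditional mean $\overline{m_b}$. Otherwise it has mean zero. Thus
$$\mathbb E\,\hat H'(\xi')=\sum_b\pi_b|m_b|^2\big(1-(1-\pi_b)^T\big).$$
The claim follows from Jensen's inequality and $\pi_b(1-\pi_b)^T\le1/T$. ∎

**Proof of Theorem 3.3.** Set
$$q=\lceil\tfrac12\log d\rceil,\qquad \tau=(\eta/4)^{2^q},\qquad T=\lceil N^{\lceil d/q\rceil}/\tau\rceil .$$
A *$j$-cascade* starts from the rounded example distribution. It removes coordinates $j+1,\dots,d$ in at most $q$ elimination steps, each of at most $\lceil d/q\rceil$ coordinates. Once the tables are built, one example from its output $H$ costs one original example. The output is flat.

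Fix a heavy $\xi$. Let $u_r$ be the expected modulus of the coefficient at the surviving prefix of $\xi$ after $r$ steps. Then $u_0\ge\eta/2$. Lemma A.4 and Jensen's inequality give $u_{r+1}\ge u_r^2-\tau$. By induction, $u_r\ge2(\eta/4)^{2^r}\ge2\tau$ for $r\le q$. Coefficients have modulus at most $1$, so
$$\Pr\big[\,|\hat H(\xi_1,\dots,\xi_j)|\ge\tau\,\big]\ge\tau. \tag{8}$$

We build lists $L_j\subseteq\mathbb Z_N^j$, starting from the list $L_0$ containing the empty prefix. To build $L_j$, run $\lceil10\ell/\tau\rceil$ independent $j$-cascades. For each, estimate $\hat H$ on $L_{j-1}\times\mathbb Z_N$ to within $\tau/4$. Put into $L_j$ every point whose estimate has modulus at least $\tau/2$. By Hoeffding's inequality, $\tilde O_d(\tau^{-2})$ examples per cascade make all estimates accurate with probability at least $0.99$.

On that event, flatness shows that each cascade adds at most $16B/\tau^2$ points, so $|L_j|=O(B\ell/\tau^3)$. We abort if a list exceeds this bound. By (8) and a union bound, with probability at least $0.98$ every heavy frequency has all its prefixes listed.

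Finally, estimate $\hat G$ on $L_d$ from fresh examples, and apply Lemmas A.1 and A.2. The total time is
$$\tilde O_d\big(N^{\lceil d/q\rceil+1}(B/\tau)^{O(1)}\big)=O_d\big((B/\varepsilon)^{O(d/q+2^q)}\big).$$
Since $d/q+2^q=O(d/\log d)$, the theorem follows. ∎

### A.5 From learning to frequency recovery

In the rest of Appendix A, $d$ is fixed and the lattice dimension $n$ is sufficiently large. Let $C=\lceil3\sqrt d\rceil$, and let $P$ be a prime with
$$(10C)^{n/d}\le P\le2(10C)^{n/d}.$$
Then $\log P=O(n\log d/d)$, and $P$ eventually exceeds every fixed polynomial in $n$.

A distribution of pairs $(a,b)\in\mathbb Z_P^d\times\mathbb R/\mathbb Z$ is a *source for* $s\in\mathbb Z_P^d$ if there is $\theta\in[1/P,1]$ such that, for all $\alpha\in\mathbb Z_P^d$,
$$\big|P^d\Pr[a=\alpha]-1\big|\le2^{-n},\qquad\big|P^d\,\mathbb E\big[\mathbb 1[a=\alpha]\,e(b)\big]-\theta\,e(\langle s,\alpha\rangle/P)\big|\le2^{-n}. \tag{9}$$

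**Lemma A.5.** Suppose that one of the tasks in Theorem 3.4 can be solved in time $O_d(\varepsilon^{-\beta})$, where $\beta\ge1$. Then there is a classical test that, given $i\le d$, a guess $g\in\mathbb Z_P$, and samples from a source for $s$, decides whether $s_i=g$. It runs in time $P^{O(\beta)}$ and is correct with probability at least $0.65-P^{O(\beta)}2^{-n}$.

*Proof.*

**Producing labels.** For each sample, draw $u\in\mathbb Z_P$ uniformly. Set $a'=a+u\mathbf e_i$, and draw a sign $y$ of mean $\cos(2\pi(b+ug/P))$. The average of $e(u(g-s_i)/P)$ over $u$ is $\mathbb 1[g=s_i]$. By (9), $(a',y)$ is within statistical distance $2^{-n}$ of a pair in which $a'$ is uniform and
$$\mathbb E[y\mid a']=\mathbb 1[g=s_i]\cdot\theta\cos(2\pi\langle s,a'\rangle/P). \tag{10}$$

**Producing inputs.** Let $\mu$ be the Gaussian or the uniform distribution on $[0,1]^d$, and let $a(x)=\lfloor Pnx\rceil\bmod P$. Under $\mu$, the point $nx\bmod1$ is within statistical distance $e^{-\Omega(n^2)}$ of uniform on the torus. Hence $a(x)$ is equally close to uniform.

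Draw $x$ from $\mu$ conditioned on $a(x)=a'$. This can be done coordinate by coordinate, in time polynomial in $n$ and the number of bits read. The pair $(x,y)$ is within $O(2^{-n})$ of an ideal example, which has marginal exactly $\mu$ and conditional mean (10) evaluated at $a(x)$.

**The gap in opt.** If $g\ne s_i$, the ideal labels are independent fair signs, and every hypothesis has error $1/2$.

Suppose that $g=s_i$. Represent $s$ with entries in $[-P/2,P/2]$, and put $\xi=ns$. A uniform point of the torus can be written as $(a+\Delta)/P$, where $a$ is uniform in $\mathbb Z_P^d$ and $\Delta$ is independent and uniform in $[-\frac12,\frac12]^d$. Averaging over $a$ and $\Delta$ separately,
$$\big|\mathbb E[y\,e(-\langle\xi,x\rangle)]\big|\ge\frac\theta2\Big(\frac2\pi\Big)^d-e^{-\Omega(n^2)}=\Omega_d(1/P). \tag{11}$$

Let $\gamma=1-2\,\mathrm{opt}$. Every halfspace, including each constant, has correlation at most $\gamma$ with $y$ in absolute value. Write $\xi=\|\xi\|w$ with $w$ a unit vector, and put $X=\langle w,x\rangle$ and $\phi(t)=e(-\|\xi\|t)$. Then $|\mathbb E[y\,\mathbb 1[X>t]]|\le\gamma$ for every $t$. For $|X|\le n$,
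$$\phi(X)=\phi(-n)+\int_{-n}^n\phi'(t)\,\mathbb 1[X>t]\,dt ,$$
and the right side has modulus $1$ for every $X$. So the left side of (11) is at most
$$\gamma(1+4\pi n\|\xi\|)+2\Pr[|X|>n].$$
Since $\|\xi\|\le nP\sqrt d$, we obtain $\gamma=\Omega_d(1/(n^2P^2))$. Thus $\mathrm{opt}\le1/2-P^{-3}$.

**The test.** Run the given algorithm with $\varepsilon=P^{-3}/4$. A distance approximator separates the two cases directly. For a learner, estimate the error of its hypothesis to within $\varepsilon$ on $O(\varepsilon^{-2})$ fresh examples. On ideal examples, the test is correct with probability at least $0.65$. Replacing them by the actual examples costs $O(2^{-n})$ per example. ∎

### A.6 From frequency recovery to lattice decoding

For a set $S\subset\mathbb R^n$, let $\rho_\sigma(S)=\sum_{x\in S}\exp(-\pi\|x\|^2/\sigma^2)$. The discrete Gaussian $D_{\Lambda,\sigma}$ gives $x\in\Lambda$ probability proportional to $\rho_\sigma(\{x\})$. For $\delta<\lambda_1(\Lambda)/2$, a *$\delta$-decoder* is a deterministic procedure that maps every point within distance $\delta$ of $\Lambda$ to its nearest lattice point. We use three known results.

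- **Gaussian tails** [Ban93, Lemma 1.5]. For every $u\in\mathbb R^n$ and $\sigma>0$, the points of $\Lambda+u$ of norm greater than $\sigma\sqrt n$ have total $\rho_\sigma$-mass at most $2\cdot4^{-n}\rho_\sigma(\Lambda)$.
- **Quantum sampling** [Reg09, Lemma 3.14 and its proof]. Given $\delta<\lambda_1(\Lambda)/2$ and oracle access to a $\delta$-decoder, a polynomial-time quantum algorithm samples from $D_{\Lambda^*,\sqrt n/(\sqrt2\delta)}$ to within statistical distance $2^{-c_1n}$. Here $c_1>0$ is absolute.
- **Approximate decoding** [Bab86]. A polynomial-time algorithm finds a lattice point whose distance from a given target is at most $2^{n/2}$ times the minimum.

**Lemma A.6 (Sparsification).** Let $\varphi:\Lambda\to\mathbb Z_P^d$ be a uniformly random homomorphism. With probability $1-O(2^{-n})$, it is onto and $\lambda_1(\ker\varphi)\ge2C\lambda_1(\Lambda)$.

*Proof.* By a packing argument, $\Lambda$ has at most $(4C+1)^n\le(5C)^n$ nonzero points of norm below $2C\lambda_1(\Lambda)$. None lies in $P\Lambda$, since $P>2C$. So each lies in the kernel with probability $P^{-d}\le(10C)^{-n}$. The map fails to be onto with probability at most $P^{d-n}\le2^{-n}$. ∎

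Fix an onto homomorphism $\varphi$, let $\Lambda'=\ker\varphi$, and choose $g_1,\dots,g_d\in\Lambda$ with $\varphi(g_i)=\mathbf e_i$. For $k\in\mathbb Z_P^d$, put $g(k)=\sum_ik_ig_i$, using representatives in $\{0,\dots,P-1\}$. The cosets $\Lambda'+g(k)$ partition $\Lambda$. Since $Pg_i\in\Lambda'$, every $w\in\Lambda'^*$ defines a vector
$$a(w)=\big(P\langle w,g_i\rangle\bmod P\big)_{i\le d}\in\mathbb Z_P^d .$$

**Lemma A.7 (Dual samples form a source).** Suppose that $\lambda_1(\Lambda)>n\delta$. Let $w\sim D_{\Lambda'^*,r}$ with $r=\sqrt n/(\sqrt2C\delta)$. If $t=v+\nu$ with $v\in\Lambda$ and $\|\nu\|\le2\delta$, then $(a(w),\ \langle w,t\rangle\bmod1)$ is a source for $\varphi(v)$.

*Proof.* Let $s=\varphi(v)$. Since $v-g(s)\in\Lambda'$,
$$e(\langle w,t\rangle)=e(\langle s,a(w)\rangle/P)\,e(\langle w,\nu\rangle). \tag{12}$$
Poisson summation gives $\mathbb E\,e(\langle w,u\rangle)=\rho_{1/r}(\Lambda'+u)/\rho_{1/r}(\Lambda')$ for all $u$. Expanding the indicator of $a(w)=\alpha$ in characters,
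$$P^d\,\mathbb E\big[\mathbb 1[a(w)=\alpha]\,e(\langle w,\nu\rangle)\big]=\sum_{k\in\mathbb Z_P^d}e(-\langle k,\alpha\rangle/P)\,\frac{\rho_{1/r}(\Lambda'+g(k)+\nu)}{\rho_{1/r}(\Lambda')}. \tag{13}$$

Every nonzero point of $\Lambda$, and every point of $\Lambda+\nu$ other than $\nu$, has norm at least $(n-2)\delta>\sqrt2C\delta=\sqrt n/r$. The tail bound first gives $\rho_{1/r}(\Lambda)\le2$. It then shows that each of these two sets has mass at most $4^{1-n}$.

So the denominator in (13) lies in $[1,1+4^{1-n}]$. In the numerators, the point $\nu$ contributes $\theta=\exp(-\pi r^2\|\nu\|^2)$, and all other points contribute at most $4^{1-n}$ in total. Hence (13) is within $2^{-n}$ of $\theta$.

With (12), this proves the second condition in (9). The same calculation with $\nu=0$ proves the first. Finally,
$$\theta\ge\exp(-2\pi n/C^2)\ge\exp(-n/d)\ge1/P .\qquad∎$$

**Proof of Theorem 3.4.** Suppose that an algorithm has exponent $\beta=cd/\log d$, where $c$ is a small constant and $d$ is large enough that $\beta\ge1$. Then
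$$P^{O(\beta)}=2^{O(cn)} \tag{14}$$
with absolute implied constants. Let $(\Lambda,D)$ be an instance of $\mathrm{GapSVP}_{n^2}$, and put $\delta=nD$. Assume for now that $\lambda_1(\Lambda)>n^2D=n\delta$. We construct a $\delta$-decoder for $\Lambda$.

**A chain of sublattices.** Apply Lemma A.6 repeatedly to obtain $\Lambda=\Lambda_0\supset\Lambda_1\supset\dots\supset\Lambda_n$, where $\Lambda_{j+1}=\ker\varphi_j$. All these lattices have bases of $\operatorname{poly}(n)$ bits. Put $\delta_j=C^j\delta$. With probability $1-o(1)$,
$$\lambda_1(\Lambda_j)>2^jn\,\delta_j\qquad\text{for all }j\le n .$$
In particular, Babai's algorithm is a $\delta_n$-decoder for $\Lambda_n$.

**Moving up the chain.** Suppose that we have a $\delta_{j+1}$-decoder for $\Lambda_{j+1}$. Regev's algorithm then produces independent samples that are $2^{-c_1n}$-close to $D_{\Lambda_{j+1}^*,r}$, where $r=\sqrt n/(\sqrt2C\delta_j)$.

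Fix a target $t'$ within $2\delta_j$ of a point $v'\in\Lambda_j$. By Lemma A.7, exact samples would give a source for $\varphi_j(v')$. By (14), if $c$ is small enough, the test of Lemma A.5 is correct with probability at least $0.6$ on the actual samples. Run it for all $dP$ pairs of a coordinate and a guess, and take majorities over polynomially many independent repetitions. This finds $\varphi_j(v')$ with failure probability $2^{-\operatorname{poly}(n)}$, for a polynomial of our choice.

We now make this procedure deterministic and correct on all targets. Given $t$ within $\delta_j$ of $v\in\Lambda_j$, reduce $t$ modulo a basis of $\Lambda_{j+1}$ and round it to the grid $(\delta_j/n)\mathbb Z^n$. The result $t'$ is within $2\delta_j$ of a point $v'\in\Lambda_j$ with $\varphi_j(v')=\varphi_j(v)$. Only $2^{\operatorname{poly}(n)}$ points $t'$ can arise, and the samples do not depend on $t'$. So we draw all samples and coins once and store them. By a union bound, with probability at least $1-2^{-n}$ they give the correct answer for every $t'$.

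Once $s=\varphi_j(v)$ is known, the point $t-g(s)$ is within $\delta_j\le\delta_{j+1}$ of $\Lambda_{j+1}$. One call to the decoder for $\Lambda_{j+1}$ returns $v-g(s)$. We have obtained a $\delta_j$-decoder for $\Lambda_j$.

**Running time.** Each decoder does $P^{O(\beta)}$ work and calls the next decoder once. So all decoders run in time $P^{O(\beta)}$. They are deterministic classical procedures, and can be run in superposition with polynomial overhead. Each level draws $P^{O(\beta)}$ samples. By (14), the whole construction takes quantum time $2^{O(cn)}$. We enforce this bound with a clock on all inputs.

**Deciding GapSVP.** We finish as in [GG00, Pei09]. Draw $\nu$ uniformly from the ball of radius $\delta$, to $\operatorname{poly}(n)$ bits of precision. Let $t$ be its reduction modulo a basis of $\Lambda$. Apply the constructed procedure to $t$, and check whether it returns $t-\nu$. If $\lambda_1(\Lambda)>n^2D$, the check passes with probability $1-o(1)$.

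Suppose instead that $\Lambda$ has a nonzero vector $v$ with $\|v\|\le D$. Fix the constructed procedure, and let $S$ be the set of points $\nu$ in the ball for which the check passes. The sets $S$ and $S+v$ are disjoint, because $\nu$ and $\nu+v$ give the same $t$. Both lie in the union of the ball and its translate by $v$. The volume of this union is $1+O(\sqrt n\,\|v\|/\delta)=1+O(n^{-1/2})$ times that of the ball. So the check passes with probability at most $1/2+o(1)$.

A constant number of repetitions decides $\mathrm{GapSVP}_{n^2}$ in quantum time $2^{O(cn)}$. For $c$ small enough in terms of $c_0$ and $c_1$, this contradicts Assumption 2.1. ∎

## B Additional corollaries and proofs

### B.1 Standard distributions

**Proof of Corollary 3.2.** An isotropic log-concave distribution has density $O_d(1)$ and exponentially decaying tails [LV07]. Condition it on $[-R,R]^d$, where $R=O_d(\log(1/\varepsilon))$ is chosen so that the discarded mass is at most $\varepsilon/10$. This changes every error by at most $\varepsilon/10$. After rescaling, the marginal is $B$-regular with $B=O_d(R^d)$. Theorem 3.1 with accuracy $\varepsilon/2$ gives part 1. The Gaussian, the cube and the ball are special cases, up to an affine map.

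For the sphere, replace $x$ by $(1+u)x$, where $u$ is uniform in $[0,\varepsilon']$, and keep its label. The new marginal has a known density $O_d(1/\varepsilon')$. A query to it is answered by projecting onto the sphere. For $d\ge3$, every one-dimensional projection of the uniform distribution on the sphere has density $O_d(1)$. Hence the error of each halfspace changes by $O_d(\varepsilon')$. Taking $\varepsilon'$ to be a small multiple of $\varepsilon$ and rescaling gives part 2.

For the query lower bound, compare $f\equiv0$ with $f\equiv6\varepsilon$, for $\varepsilon<1/12$. The values of $\mathrm{opt}$ are $1/2$ and $1/2-3\varepsilon$. Each query is a toss of a coin with mean $0$ or $6\varepsilon$, and distinguishing these coins takes $\Omega(\varepsilon^{-2})$ tosses. ∎

**Proof of Corollary 3.5.** The conditioning above can be done with random examples, by discarding those outside $[-R,R]^d$. Theorem 3.3 then gives the upper bound, and Theorem 3.4 gives the lower bound. ∎

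### B.2 Deterministic labels

In [FPR26], labels are given by a Boolean function. Our algorithms cover this case directly. Both of our lower bounds for distance approximation also extend to it.

In each hard instance, $f$ is piecewise constant. Refine its pieces into cells of mass at most $\zeta$. Give each cell one independent sign whose mean is the value of $f$ there. This defines a random Boolean function.

The correlation of this function with a fixed halfspace has the same mean as before and variance at most $\zeta$. Halfspaces have a finite net in $L_1(\mu)$ at every accuracy. So as $\zeta\to0$, the new value of $\mathrm{opt}$ converges in probability to the old one. Also, the probability that two of a bounded number of random examples share a cell tends to zero, and repeated queries to a cell can be answered from memory.

The gaps in $\mathrm{opt}$ used above are at least $3\varepsilon$, which is strictly larger than $2\varepsilon$. Therefore a distance approximator for Boolean functions distinguishes the same pairs of instances.
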